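# Products of Convolution Exponentials: A Converse to Equivariance at Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoogeboom et al. (2020) proved that the exponential of a linear layer keeps every symmetry of that layer. This paper strengthens their theorem to an exact description of what a stack of exponentials can compute. With at least two channels, a matrix is such a stack if and only if it is equivariant and its block determinants are those of a single exponential. The depth that reaches all these matrices is within an absolute factor of the first depth at which the parameter Jacobian has full rank. For convolutions on any finite group $G$, with any symmetric generating support $\Omega\ni 1$ and at least three channels, this depth is $\Theta(|G|/|\Omega|)$, which matches the parameter count. We also determine the optimal order of the depth for graph and periodic convolutions under spectral normalization.

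## 1 Introduction

A linear layer in a normalizing flow needs a cheap inverse and a cheap determinant. The *convolution exponential* of Hoogeboom et al. (2020) obtains both by applying $\exp M$, where $M$ is a convolution on an image or a graph. Their Theorem 1 states that $[K,M]=0$ implies $[K,\exp M]=0$. A stack of exponentials is therefore equivariant whenever its layers are.

That theorem gives a necessary condition. It does not say which equivariant maps a stack can reach, or how many layers it needs. Taking a matrix logarithm does not answer either question, because the logarithm of an equivariant map generally does not have a small kernel.

In this paper we answer both questions without adding channels. Equivariance is not sufficient, and the only further obstruction is a condition on determinants (Theorem 1). We then find the depth up to absolute constants (Theorems 1–3). The idea is to factor the target into a bounded number of shears, and to build each shear from small kernels by a Horner scheme. Throughout, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. In particular, they do not depend on the number of channels.

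## 2 Background

### 2.1 Convolutions as Block Matrices

Consider signals with $N$ positions and $c$ channels. Let $\mathcal S\subseteq\mathbb R^{N\times N}$ be any linear space that contains $I$ and is closed under transposition. A *layer* is a block matrix $M\in\mathcal S^{c\times c}$. The main examples are the following.

* **Graphs.** Here $\mathcal S=\operatorname{span}\{I,\hat A\}$, where $\hat A$ is the symmetrically normalized adjacency matrix of an undirected graph without loops or isolated nodes. This is the graph layer of Hoogeboom et al. We write $\lambda_1,\dots,\lambda_\nu\in[-1,1]$ for the distinct eigenvalues of $\hat A$, and $\Pi_j$ for the spectral projectors.
* **Groups.** Let $G$ be a finite group generated by $\Omega$, with $1\in\Omega=\Omega^{-1}$. Identify group elements with their matrices in the regular representation, and let $\mathcal S=\operatorname{span}\Omega$. Periodic image convolutions are the case $G=\mathbb Z_h\times\mathbb Z_w$.
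* **Zero padding.** Here $\mathcal S$ is spanned by the truncated shifts in a centred window.

The stacks of depth $L$ form the set
$$\mathcal X_L=\{\exp M_1\cdots\exp M_L:\ M_i\in\mathcal S^{c\times c}\}.$$
These sets increase with $L$. Each is closed under inversion, transposition, and conjugation by invertible channel matrices $B\otimes I$. We use the spectral norm and write $\kappa(W)=\max(\|W\|,\|W^{-1}\|)$.

### 2.2 Equivariant Maps and Their Determinants

A *symmetry* is a matrix $K$ that commutes with every layer. A matrix is *equivariant* if it commutes with every symmetry. Let $\mathcal A$ be the algebra generated by $\mathcal S$. By the double commutant theorem, the equivariant matrices are exactly $\mathcal A^{c\times c}$. For groups, $\mathcal A=\mathbb RG$ and this is the usual $G$-equivariance. For graphs, the symmetries include the automorphisms, and the equivariant matrices are the spectral filters $\sum_jW_j\otimes\Pi_j$.

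The structure theorem for real matrix algebras closed under transposition (Goodearl, 1982) gives an isomorphism
$$\mathcal A\cong\bigoplus_j\mathbb D_j^{n_j\times n_j},\qquad \mathbb D_j\in\{\mathbb R,\mathbb C,\mathbb H\},\tag{1}$$
that sends transposes to conjugate transposes. An equivariant $W$ thus has blocks $W_j\in\mathbb D_j^{cn_j\times cn_j}$, and $\|W\|=\max_j\|W_j\|$. For periodic convolutions these are the frequency responses. Define
$$\operatorname{Det}W=(\det W_j)_j,\qquad \tau(W)=(\operatorname{Tr}W_j)_j .$$
For a quaternion matrix we take the determinant and trace of its standard complex representation, whose determinant is real and nonnegative. The definitions also apply to elements of $\mathcal A$, by taking $c=1$. The map $\operatorname{Det}$ is multiplicative, and
$$\operatorname{Det}\exp M=e^{\tau(M)},\qquad \tau(M)=\tau(M_{11}+\dots+M_{cc}),\tag{2}$$
with $e^{\tau(M)}$ taken coordinatewise. We call an equivariant $W$ *unimodular* if $\det W_j=1$ for all $j$.

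## 3 Stacks of Exponentials

Let $c\ge2$. Split the channels into parts of sizes $p=\lfloor c/2\rfloor$ and $q=\lceil c/2\rceil$, so that $p\le q\le2p$. A *shear* is a matrix
$$E(P)=\begin{pmatrix}I&P\\0&I\end{pmatrix}\quad\text{or}\quad F(P)=\begin{pmatrix}I&0\\P&I\end{pmatrix}.$$
If the entries of $P$ lie in $\mathcal S$, the shear is a single exponential, since the power series stops after its linear term.

**Reduction to shears.** We need a factorization that works in every block of (1) and controls norms.

**Lemma 1**: Let $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $1\le p\le q\le 2p$. Every $W\in\mathbb D^{(p+q)\times(p+q)}$ with $\det W=1$ is a product of $O(1)$ shears, each with $\|P\|\le(2\kappa(W))^{O(1)}$. *Proof: see Appendix A.*

Apply the lemma to each block $W_j$, with part sizes $pn_j$ and $qn_j$. After inserting identity factors, all blocks use the same alternating pattern of upper and lower shears, so the factorizations can be assembled through (1). Hence **every unimodular $W$ is a product of $O(1)$ shears over $\mathcal A$**, with the same norm bound. By transposition, it is enough to construct upper shears.

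**A Horner scheme.** Suppose that $D_iE(P)D_i^{-1}=E(a_iPb_i)$ for all $P$, where $a_i,b_i\in\mathcal A$ multiply every entry. Since $E(P)E(P')=E(P+P')$,
$$E(P_0)\,D_1E(P_1)\cdots D_mE(P_m)\,(D_1\cdots D_m)^{-1}=E\Big(\sum_{i=0}^m a_1\cdots a_i\,P_i\,b_i\cdots b_1\Big).\tag{3}$$
For $s\in\mathcal S$, the exponential of the layer that applies $s$ to each of the first $p$ channels is such a matrix $D_i$, with $a_i=e^s$ and $b_i=I$.

**Lemma 2**: Every shear over $\mathcal A$ lies in $\mathcal X_{6\dim\mathcal A}$.

*Proof.* Choose a basis $s_1,s_2,\dots$ of $\mathcal S$ with $\|s_i\|\le1/2$. The logarithm series shows that $s_i$ lies in the unital algebra generated by $e^{s_i}$. So the matrices $e^{s_i}$ generate $\mathcal A$.

Grow a tree of linearly independent elements of $\mathcal A$, starting from the root $I$. If the span of the nodes is not $\mathcal A$, it cannot be closed under right multiplication by all $e^{s_i}$. Hence some node $a$ has a product $ae^{s_i}$ outside the span, which we add as its child. The process ends with a basis of $\mathcal A$.

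A depth-first walk visits all nodes in $m=2(\dim\mathcal A-1)$ steps. Each step multiplies on the right by some $e^{\pm s_i}$. Every $P\in\mathcal A^{p\times q}$ is therefore a sum as in (3), with $b_i=I$ and with the entries of each $P_i$ in $\mathbb RI$. The left side of (3) has $3m+1$ exponentials. ∎

### 3.1 The Converse to Equivariance

Let
$$\mathfrak g=\{X\in\mathcal A^{c\times c}:\tau(X)\in\tau(\mathcal S)\}.$$
We compare two depths. The *global depth* $L_*$ is the least $L$ for which $\mathcal X_L$ contains all stacks of all depths. The *local depth* $L_0$ is the least $L$ for which the map
$$\Phi_L(M_1,\dots,M_L)=\exp M_1\cdots\exp M_L$$
has a Jacobian of rank $\dim\mathfrak g$ at some point.

**Theorem 1**: Let $c\ge2$, and let $\mathcal S$ be any space as in Section 2.1.

(a) A matrix $W$ is a product of exponentials of layers if and only if

1. $[K,W]=0$ for every symmetry $K$, and
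2. $\operatorname{Det}W=e^{\tau(s)}$ for some $s\in\mathcal S$.

(b) Both depths are finite, and
$$\frac34\,\frac{\dim\mathcal A}{\dim\mathcal S}\ \le\ L_0\ \le\ L_*\ =\ O\big(\min\{L_0,\ \dim\mathcal A\}\big).$$

*Proof.* (a) The necessity of condition 1 is the theorem of Hoogeboom et al.: a matrix that commutes with $M$ commutes with its exponential series. Condition 2 is necessary by (2), with $s$ the sum of all diagonal blocks of all layers.

Conversely, let $W$ satisfy both conditions. Then
$$\exp(\operatorname{diag}(-s,0,\dots,0))\,W$$
is unimodular. So $W$ is one exponential times $O(1)$ shears over $\mathcal A$. Lemma 2 now proves (a), together with $L_*=O(\dim\mathcal A)$.

(b) Since $\tau$ vanishes on commutators, $\mathfrak g$ is a Lie algebra. Let $\mathcal G$ be the connected immersed matrix group with this Lie algebra, with its Lie group topology. It is generated by $\exp\mathfrak g$. All layers lie in $\mathfrak g$, so all stacks lie in $\mathcal G$. Every element of $\exp\mathfrak g$ satisfies conditions 1 and 2, so by (a) every element of $\mathcal G$ is a stack.

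Each $\Phi_L$ is a smooth map into $\mathcal G$, and $\Phi_{L_*}$ is onto. By Sard's theorem its differential is surjective somewhere, so $L_0\le L_*$. The space $\mathfrak g$ contains every $X$ with $\sum_iX_{ii}=0$. Therefore
$$L_0\,c^2\dim\mathcal S\ \ge\ \dim\mathfrak g\ \ge\ (c^2-1)\dim\mathcal A,$$
which gives the first inequality.

It remains to prove $L_*=O(L_0)$. By the submersion theorem, $\mathcal X_{L_0}$ contains a nonempty open subset $U$ of $\mathcal G$. Hence $\mathcal X_{2L_0}$ contains the neighbourhood $UU^{-1}$ of the identity. For any $P\in\mathcal A^{p\times q}$, the curve $t\mapsto E(tP)$ is a one-parameter subgroup of $\mathcal G$. So $E(tP)\in\mathcal X_{2L_0}$ for some $t>0$. Conjugation by the channel matrix $\operatorname{diag}(t^{-1}I_p,I_q)\otimes I$ preserves $\mathcal X_{2L_0}$ and sends $E(tP)$ to $E(P)$. Thus $\mathcal X_{2L_0}$ contains every shear over $\mathcal A$, and the factorization from (a) finishes the proof. ∎

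The upper and lower bounds in (b) meet whenever $\dim\mathcal S$ is bounded. For every $\mathcal S$, the order of $L_*$ is determined by a rank computation, since the analytic map $\Phi_L$ attains its maximal rank almost everywhere.

**Remark 1 (graphs).** The stacks of graph convolution exponentials are exactly the filters $\sum_jW_j\otimes\Pi_j$ with
$$\det W_j=e^{\alpha+\beta\lambda_j}\quad\text{for all }j,\text{ for some }\alpha,\beta\in\mathbb R,$$
and $L_*=\Theta(\nu)$. If $\nu\ge3$, the positive definite equivariant map $I_c\otimes\exp(\hat A^2)$ is not even a limit of stacks.

**Remark 2 (one spare channel).** Given any invertible equivariant $W$, use (1) to choose $w\in\mathcal A$ with $\det w_j=1/\det W_j$. Then $W\oplus w$ is unimodular, so it is a stack on $c+1$ channels.

**Remark 3 (zero padding).** Let $Z_1,Z_2$ be the truncated unit shifts of an image. The product $(I-Z_1Z_1^\top)(I-Z_2Z_2^\top)$ projects onto a corner pixel, and multiplying it by shifts on both sides gives every matrix unit. So $\mathcal A=\mathbb R^{N\times N}$ for windows of size at least $3\times3$, and the two conditions reduce to $\det W>0$.

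**Remark 4 (two channels are needed).** Take $c=1$ and $\mathcal S=\operatorname{span}\{I,Z,Z^\top\}$, where $Z$ is the truncated shift on $N\ge3$ points. Again $\mathcal A=\mathbb R^{N\times N}$. Let $J_{ij}=(-1)^i\delta_{i+j,N+1}$. Then $X^\top J+JX=0$ for $X=Z$ and $X=Z^\top$, so every stack satisfies $W^\top JW\in\mathbb RJ$. The matrix $\operatorname{diag}(2,1,\dots,1)$ does not. Thus (a) fails for $c=1$.

### 3.2 Group Convolution Exponentials

Larger kernels have more parameters. For group convolutions, we show that the depth falls in proportion, whatever the group and the shape of the support.

**Theorem 2**: Let $G$ be a finite group generated by $\Omega$, with $1\in\Omega=\Omega^{-1}$, and let $c\ge3$. Then
$$L_*=\Theta\big(|G|/|\Omega|\big).$$

Write $n=|G|/|\Omega|$. The usual argument for covering $G$ by translates of $\Omega$ loses a factor $\log|\Omega|$. We avoid this loss by covering only most of $G$ and obtaining the rest by multiplication.

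**Lemma 3**: There is a walk $1=g_0,g_1,\dots,g_m$ with $g_{i-1}^{-1}g_i\in\Omega$ and $m\le18n$, such that $T=\bigcup_ig_i\Omega$ has more than $\frac56|G|$ elements.

*Proof.* Choose $\lceil2n\rceil$ independent uniform points $x\in G$. A given element is missed by all the sets $x\Omega$ with probability at most $e^{-2}<1/6$. Fix a choice that covers more than $\frac56|G|$ elements. It suffices to visit these points.

Let $Y\ni1$ be a maximal set whose translates $y\Omega$ are pairwise disjoint. Then $|Y|\le n$, and every element of $G$ is within distance $2$ of $Y$ in the Cayley graph. Join two points of $Y$ if their distance is at most $5$. This graph is connected: along any path in the Cayley graph, replace each vertex by a nearest point of $Y$.

Traversing a spanning tree takes at most $10(n-1)$ steps in the Cayley graph. A detour to each chosen $x$ adds at most $4$ steps. The total is at most $10(n-1)+4(2n+1)\le18n$. ∎

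Let $\mathbb R^T\subseteq\mathbb RG$ denote the elements supported on $T$.

**Lemma 4**: If $|T|>\frac56|G|$, there are $a_1,a_2,a_3\in\mathbb R^T$ with
$$a_1\mathbb R^T+a_2\mathbb R^T+a_3\mathbb R^T=\mathbb RG.$$

*Proof.* For $x\in\mathbb RG\setminus\{0\}$, let $H_x=(x(gh))_{g,h\in G}$, so that $\langle x,av\rangle=a^\top H_xv$. Let $d$ be the rank of $H_x$.

We first bound the rank of its $T\times T$ submatrix. The column space of $H_x$ is $x\,\mathbb RG$, and its row space is $\mathbb RG\,x$. Each is invariant under a transitive group of coordinate permutations. Hence the orthogonal projectors onto them have constant diagonal $d/|G|$.

Take a reduced singular value decomposition $H_x=U\Sigma V^\top$, and let $U_T,V_T$ consist of the rows indexed by $T$. Both have spectral norm at most $1$ and squared Frobenius norm $d|T|/|G|$. So both have rank greater than $5d/6$. Sylvester's rank inequality gives
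$$\operatorname{rank}(U_T\Sigma V_T^\top)>2d/3 .$$
For this fixed $x$, the triples with $x\perp a_i\mathbb R^T$ for $i=1,2,3$ therefore form a subspace of $(\mathbb R^T)^3$ of codimension greater than $2d$.

Next, the set of $x$ with $\operatorname{rank}H_x=d$ has dimension at most $2d$. Indeed, if the blocks of $x$ in (1) have ranks $r_j$, then
$$d=\dim_{\mathbb R}(x\,\mathbb RG)=\sum_j n_jr_j\dim_{\mathbb R}\mathbb D_j .$$
Each block is a product of an $n_j\times r_j$ matrix and an $r_j\times n_j$ matrix. This takes $2d$ real parameters in total, and there are finitely many rank patterns.

Consider the tuples $(x,a_1,a_2,a_3)$ with $x\ne0$ and $x\perp a_i\mathbb R^T$ for all $i$. They form a semialgebraic set. For each $d$, its dimension is at most the dimension of the base plus the largest dimension of a fibre (Bochnak et al., 1998), which is less than $3|T|$. Its projection to $(\mathbb R^T)^3$ thus misses some triple. For that triple, $\sum_ia_i\mathbb R^T$ has zero orthogonal complement. ∎

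*Proof of Theorem 2.* The lower bound is Theorem 1(b). For the upper bound, the factorization in Theorem 1(a) shows that it suffices to build every shear at depth $O(n)$.

Take three disjoint sets of $b=\lfloor c/3\rfloor$ channels. Let $E_{\alpha\beta}(P)$ be the identity with an extra block $P$ in position $(\alpha,\beta)$, where $\alpha\ne\beta$ index these sets. For $g\in\Omega$, consider the following layer on any two of the sets, extended by zero:
$$J_g=\begin{pmatrix}0&gI_b\\-g^{-1}I_b&0\end{pmatrix}.$$
On these two sets $J_g^2=-I$, so
$$\exp(\tfrac\pi2J_g)\exp(-\tfrac\pi2J_1)=\operatorname{diag}(gI_b,\,g^{-1}I_b),\tag{4}$$
with the identity on all other channels.

Placed on sets 1 and 3, the matrix (4) conjugates $E_{12}(P)$ to $E_{12}(gP)$. Apply (3) along the walk of Lemma 3. Every $P$ with entries in $\mathbb R^T$ can be written as $\sum_ig_iP_i$ with the entries of $P_i$ in $\mathcal S$. Hence $E_{12}(P)\in\mathcal X_{5m+1}$. Permuting the three sets gives the same bound for every $E_{\alpha\beta}(P)$.

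Now let $P\in(\mathbb RG)^{b\times b}$ be arbitrary. Lemma 4, applied to each entry, gives $P=\sum_{i=1}^3a_iP_i$ with the entries of $P_i$ in $\mathbb R^T$. Then
$$E_{12}(P)=\prod_{i=1}^3E_{13}(a_iI_b)\,E_{32}(P_i)\,E_{13}(-a_iI_b)\,E_{32}(-P_i),$$
which has depth at most $12(5m+1)=O(n)$.

Finally, $b\le p\le q\le3b$. So a $p\times q$ block is a sum of at most nine matrices, each supported on a $b\times b$ submatrix. For each of them at least $b$ further channels are available as the third set. ∎

## 4 Spectrally Normalized Exponentials

Hoogeboom et al. bound the norm of each layer so that the series converges quickly. Call an exponential *normalized* if $\|M\|\le1$. A smaller bound $\rho$, such as their $0.9$, costs at most a factor $\lceil1/\rho\rceil$ in depth, because $\exp M=\exp(M/t)^t$.

Every stack differs from a unimodular map by a single exponential, and we consider unimodular targets here. For $\kappa\ge2$, let $\ell(\kappa)$ be the least number of normalized exponentials that suffices for every unimodular $W$ with $\kappa(W)\le\kappa$. Write $\log^+x=\max(0,\log x)$.

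**Theorem 3**: Let $c\ge2$.

(a) For every $\mathcal S$, the depth $\ell(2)$ is finite and $\ell(\kappa)=\Theta(\ell(2)+\log\kappa)$.

(b) For graph convolutions,
$$\ell(\kappa)=\Theta(\nu+\log^+\Lambda+\log\kappa),\qquad \Lambda=\max_i\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}.$$

(c) For periodic $k\times k$ convolutions on an $h\times w$ image, with $k$ odd and $3\le k\le\min(h,w)$,
$$\ell(\kappa)=\Theta(hw/k^2+\log\kappa).$$

*Proof.* (a) Let $\sigma$ be the least number of normalized exponentials that suffices for all $E(P)$ with $P\in\mathcal A^{p\times q}$ and $\|P\|\le1$. It is finite, because the $P_i$ in Lemma 2 can be chosen linearly in $P$ and are then bounded. Since $\kappa(E(P))\le2$, we have $\sigma\le\ell(2)$.

The matrix $D=\operatorname{diag}(eI_p,I_q)\otimes I$ is a normalized exponential, and
$$E(P)=D^t\,E(e^{-t}P)\,D^{-t}.\tag{5}$$
So any shear needs at most $\sigma+2\lceil\log^+\|P\|\rceil$ normalized exponentials. The norm bound in Lemma 1 gives $\ell(\kappa)=O(\sigma+\log\kappa)$.

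Conversely, $\ell(\kappa)\ge\ell(2)\ge\sigma$. A product of $L$ normalized exponentials has norm at most $e^L$, so the target $\operatorname{diag}(\kappa,\kappa^{-1},1,\dots,1)\otimes I$ forces $\ell(\kappa)\ge\log\kappa$. This proves (a), and also $\ell(\kappa)=\Theta(\sigma+\log\kappa)$.

For (b) and (c) it remains to estimate $\sigma$. The upper right block of $\Phi_\sigma$ is a smooth map whose image contains the unit ball of $\mathcal A^{p\times q}$. Sard's theorem and $pq\ge2c^2/9$ give
$$\sigma\ge\tfrac29\dim\mathcal A/\dim\mathcal S.\tag{6}$$

(b) Let $P=\sum_jP^{(j)}\otimes\Pi_j$ with $\|P^{(j)}\|\le1$. Lagrange interpolation at the nodes $e^{\lambda_j}$ gives
$$P=\sum_{i=0}^{\nu-1}P_i\otimes e^{i\hat A},\qquad P_i\in\mathbb R^{p\times q}.$$
The nodes are at most $e$, and $|e^{\lambda_i}-e^{\lambda_j}|\ge|\lambda_i-\lambda_j|/e$. Hence $\|P_i\|\le R:=\nu\,(e+e^2)^\nu\Lambda$. Apply (5) with $t=\lceil\log^+R\rceil$, and then (3) with every $a_i=e^{\hat A}$ and $b_i=I$. All factors are normalized, so $\sigma=O(\nu+\log^+\Lambda)$.

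For the lower bound, (6) gives $\sigma\ge\nu/9$. The blocks of a layer have the form $\theta_0+\lambda_j\theta_1$. The spectrum of $\hat A$ contains $1$, and it contains a negative number because $\operatorname{Tr}\hat A=0$. By convexity, a layer of norm at most $1$ has $\|\theta_0\|\le1$, and hence $\|\theta_1\|\le2$. Replacing $\lambda_j$ by a complex variable $z$ turns a normalized stack of depth $\sigma$ into an entire matrix function. Its norm on $|z|=2$ is at most $e^{5\sigma}$.

Let $i$ attain the maximum in $\Lambda$, and take a stack equal to $E(e_1e_1^\top\otimes\Pi_i)$. One entry $f$ of its matrix function satisfies $f(\lambda_j)=\delta_{ij}$. Since $|z-\lambda_j|\ge1$ on the circle, the residue theorem gives
$$\Lambda=\frac1{2\pi}\left|\oint_{|z|=2}\frac{f(z)\,dz}{\prod_j(z-\lambda_j)}\right|\le2e^{5\sigma}.$$
Together the bounds give $\sigma=\Theta(\nu+\log^+\Lambda)$.

(c) The lower bound is (6). For the upper bound, write $k=2r+1$ and use additive notation on $\mathbb Z_h\times\mathbb Z_w$. Partition the image into boxes $B_i$ with sides at most $r$ and lower corners $ri$, where $i$ ranges over a $\lceil h/r\rceil\times\lceil w/r\rceil$ grid starting at $(0,0)$. The functions
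$$\phi_i=r^{-2}\,\mathbf 1_{B_i}*\mathbf 1_{[0,r)^2}$$
sum to $1$. Each is supported in $2g_i+[-r,r]^2$, where $g_i=\lfloor r(i+(1,1))/2\rfloor$ coordinatewise.

By Cauchy–Schwarz and Parseval, $\phi_i$ is a linear combination of characters whose coefficients have absolute sum at most $r^{-2}\sqrt{|B_i|r^2}\le1$. Multiplying a kernel pointwise by a character conjugates the convolution by a unitary matrix. So multiplying a kernel by $\phi_i$ does not increase the norm. Every $P$ with $\|P\|\le1$ is therefore a sum of $k\times k$ convolutions $P_i$ of norm at most $1$, shifted by $2g_i$.

By splitting the columns of $P$ into two sets, we may assume that it is a $p\times p$ block. Place (4) on its row and column channels. This takes four normalized exponentials, and conjugation by it shifts $P$ by $2g$. Start at $0$ and visit the $g_i$ row by row, alternating direction. Every step lies in $[-r,r]^2$, and there are $O(hw/k^2)$ steps. Identity (3) gives $\sigma=O(hw/k^2)$. ∎

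In summary, poor conditioning adds only a logarithmic term to the depth. On a graph, normalization also adds a cost for separating nearby eigenvalues, which unconstrained layers do not pay.

## 5 Related Work

Hoogeboom et al. (2020) introduced the convolution and graph convolution exponentials and proved the necessity of condition 1 in Theorem 1. Bose et al. (2021) discuss exponentials of equivariant kernels, and represent equivariant diffeomorphisms by residual flows on a space of twice the dimension. For zero padding, *Universal Approximation by Neural Flows with Separation Structure* (2026, Section 4.2) obtains all linear vector fields from convolutions. The qualitative conclusion of Remark 3 should be credited to that work.

The closest reachability results with symmetry come from quantum control. Kraus et al. (2006) and Zimborás et al. (2012) determine Lie algebras generated by translation-invariant quadratic Hamiltonians. Trace obstructions similar to condition 2 appear in Kraus et al. (2006, Lemma 5) and, for local symmetric circuits, in Marvian (2020). Theorem 1 treats every real layer space of Section 2.1 and gives exact products with uniform depth bounds. We know of no earlier versions of the depth bounds in Theorems 1–3.

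For dense linear couplings, Koehler et al. (2020) proved that a bounded number of layers suffices, and Urschel (2023) obtained a factorization into six block unitriangular matrices. Lemma 1 is a variant with norm control that also covers quaternions. Moving coordinates across the partition by signed swaps follows Koehler et al. Their shears are unrestricted, whereas here each shear must be built from small shared kernels.

Covering a group by translates is studied by Bollobás et al. (2009), and spanning a representation by translates of a subspace by Jezernik and Špenko (2025, 2026). Lemma 4 is a statement of the second kind, in which the multipliers must themselves be supported on $T$.

Several tools are classical. These include Whitehead's identity, the three-shear factorization of a rotation, and multiplication by commutators on three registers (Ben-Or and Cleve, 1992). Identity (5) is the exponential distortion of unipotent elements (see Lubotzky et al., 2000). The step from $L_0$ to $L_*$ is a real counterpart of the fact that two dense open subsets of a complex algebraic group multiply to the whole group (Borel, 1991).

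## 6 Conclusion

We strengthened the equivariance theorem for linear exponentials to a necessary and sufficient condition, and determined the depth up to absolute constants. The constants are large and were not optimized. The results concern exact representation and make no claim about training. Two cases remain open for arbitrary groups and supports: whether Theorem 2 holds with two channels, and whether its rate survives spectral normalization.

## Broader Impact

This work is theoretical. It may help designers of equivariant flows recognize when more depth cannot help and a spare channel can.

## A Details for the Shear Factorization

We prove Lemma 1. Write $\kappa=\kappa(W)$, and call a matrix or scalar *controlled* if its norm is at most $(2\kappa)^{O(1)}$. We use the polar decomposition and the spectral theorem. Both hold over $\mathbb H$, where every normal matrix is unitarily similar to a complex diagonal matrix (Zhang, 1997).

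**Step 1: reduction to a block diagonal matrix.** Write
$$W=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad A=Q_1|A|,\qquad C=Q_2|C|,$$
where $|A|=(A^*A)^{1/2}$ and $|C|=(C^*C)^{1/2}$. We can take $Q_1$ unitary and, since $q\ge p$, also $Q_2^*Q_2=I_p$.

The upper left block of $W^*W$ is $|A|^2+|C|^2\succeq\kappa^{-2}I$. Also $|A|,|C|\preceq\kappa I$, so
$$|A|+|C|\succeq\kappa^{-1}(|A|^2+|C|^2)\succeq\kappa^{-3}I .$$
Let $(A',B')$ be the upper block row of $E(Q_1Q_2^*)W$. Then $A'=Q_1(|A|+|C|)$ has a controlled inverse. Block elimination gives
$$E(Q_1Q_2^*)\,W=F(CA'^{-1})\;\Delta\;E(A'^{-1}B').$$
Here $\Delta$ is block diagonal with determinant $1$. All three shears are controlled, and hence so are $\Delta$ and $\Delta^{-1}$.

**Step 2: pair matrices.** A *pair matrix* equals the identity except for $2\times2$ blocks on disjoint pairs of coordinates. Each block is either a real rotation $R_\theta$ with $|\theta|\le\pi$, or $\operatorname{diag}(t,t^{-1})$ with $t\in\mathbb D\cap\mathbb C$ and $t^{\pm1}$ controlled. In dimension two,
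$$\operatorname{diag}(t,t^{-1})=E(t)F(-t^{-1})E(t-1)F(1)E(-1),$$
$$R_\theta=\big(E(-\tan\tfrac\theta4)\,F(\sin\tfrac\theta2)\,E(-\tan\tfrac\theta4)\big)^2 .$$
Both are products of five controlled shears in the pattern $EFEFE$. If every pair crosses the partition, these factorizations run in parallel, and five shears suffice.

Suppose instead that all pairs lie within one part. There are at most $q/2\le p$ of them, so each can be assigned its own partner coordinate in the other part. The quarter turns between the second coordinate of each pair and its partner form a crossing pair matrix. Conjugation by this signed permutation makes all the original pairs cross the partition. So $15$ shears suffice.

A general pair matrix is the product of its crossing pairs, its pairs in the first part, and its pairs in the second part. It needs at most $35$ controlled shears.

**Step 3: diagonal matrices.** Let $d_1,\dots,d_{p+q}\in\mathbb D\cap\mathbb C$ have product $1$, and put $t_i=d_1\cdots d_i$. Then $\operatorname{diag}(d_1,\dots,d_{p+q})$ is the product of the blocks $\operatorname{diag}(t_i,t_i^{-1})$ on coordinates $(i,i+1)$. If all $t_i^{\pm1}$ are controlled, grouping the blocks by the parity of $i$ gives two pair matrices.

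This applies when all $|d_i|=1$. It also applies when all $d_i\in[\beta^{-1},\beta]$ with $\beta$ controlled, if we enumerate the coordinates suitably. Choose next an entry at most $1$ when the current product is at least $1$, and an entry at least $1$ otherwise. Such an entry exists because the total product is $1$. All partial products then stay in $[\beta^{-1},\beta]$.

**Step 4: factoring $\Delta$.** In the polar decomposition $\Delta=QH$, both factors are block diagonal and have determinant $1$. Conjugation by a block diagonal unitary matrix sends shears to shears of the same norm. We may therefore put $H$ and $Q$ separately into normal form.

The matrix $H$ becomes positive diagonal, so it is a product of two pair matrices by Step 3. For $Q$ there are three cases.

* Over $\mathbb C$, it becomes diagonal with entries of modulus $1$ and product $1$. Step 3 applies.
* Over $\mathbb R$, it becomes a direct sum of rotations and entries $\pm1$. The number of entries $-1$ is even, and they pair up into rotations by $\pi$. So it is one pair matrix.
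* Over $\mathbb H$, it becomes diagonal with complex entries of modulus $1$. Write their product as $y^2$, with $y\in\mathbb C$. After removing the factor $\operatorname{diag}(y^2,1,\dots,1)$, Step 3 applies. For the removed factor, use $\operatorname{diag}(y^2,1)=\operatorname{diag}(y,y^{-1})\operatorname{diag}(y,y)$. The second matrix is the conjugate of the first by $\operatorname{diag}(1,\mathbf j)$, where $\mathbf j$ is the quaternion unit with $\mathbf jy\mathbf j^{-1}=\bar y$.

Thus $\Delta$ is a product of at most six conjugates of pair matrices by block diagonal unitary matrices. Hence $W$ is a product of at most $3+6\cdot35=213$ controlled shears. ∎
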